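# Annealed Entropy and Growth Function of Kernel Machines *via* Gaussian Small Ball Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for kernel machines involve the expected covering number of the hypothesis class on a random sample. Williamson, Smola and Schölkopf replace it by the maximum over all samples. We prove lower bounds on the expectation which limit what can be gained by avoiding this step.

Let $n$ be at least $\ln 2m$ plus the expected log covering number on $m$ independent points. For every kernel, the expected log covering number on any dependent sample with the same marginals is then $O(\lambda^2n)$ at the same scale, where $\lambda=\ln\ln(e^e+m/n)$. The factor $\lambda^2$ becomes a constant if, below that scale, independent samples obey a power law bound with exponent less than 2. An example with a kernel on a finite set shows that a factor $\lambda^{2-o(1)}$ can occur. For translation invariant kernels on a cube and input densities bounded below, the upper bounds hold for the worst sample, with constants depending on the dimension and the density bound.

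The main tool is a comparison of Gaussian small ball probabilities on dependent and independent samples, with absolute constants and no change of radius.

**Index terms:** covering numbers, annealed entropy, growth function, support vector machines, small ball probabilities.

## 1 Introduction

The uniform convergence theorem of Alon et al. [2] bounds generalization error in terms of $m\,\mathbf E\,\mathcal N_{X'}(\epsilon)$. Here $\mathcal N_{X'}(\epsilon)$ is the covering number of the class in the maximum norm on an independent sample $X'$ of size $m$. In their analysis of support vector (SV) machines, Williamson, Smola and Schölkopf [20, Eq. (16)] begin with the inequality
$$\mathbf E\,\mathcal N_{X'}(\epsilon)\le \mathcal N^m(\epsilon):=\sup_{|Z|=m}\mathcal N_Z(\epsilon). \tag{1}$$
They then bound the growth function $\mathcal N^m$ through the spectrum of the kernel. One might hope to do better by bounding the left side, whose logarithm is the *annealed entropy*. The worst sample may be carefully arranged, and random points are not. We show that there is little room for such an improvement.

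**Dependent samples.** We first compare $X'$ with samples that have the same marginals and arbitrary dependence. For every kernel, dependence raises the expected value of $\ln(2m\mathcal N)$ by at most a factor $O(\lambda^2)$, with $\lambda$ as in the abstract. The exponent 2 is optimal. Power law bounds $\ln\mathcal N(\epsilon)\lesssim\epsilon^{-p}$ with $p<2$ pass from independent to dependent samples with only a factor depending on $p$. This is the range of exponents obtained in [20].

**Translation invariant kernels.** All examples in [20] are convolution kernels. For these, translating a sample does not change its Gram matrix, so a random translate of the *worst* sample is a dependent sample with controlled marginals. We thus obtain a converse to (1) for each continuous convolution kernel on a cube, provided that the input density is bounded below. No assumption on eigenvalues or eigenfunctions is needed, and the kernel need not be periodized.

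### 1.1 Outline of the paper

Section 2 fixes notation and states the results we quote. Section 3 describes the method and earlier work. The Gaussian comparison is Theorem 1 in Section 4. Section 5 derives the bounds on covering numbers (Theorem 7) and the converse to (1) (Corollary 8). Section 6 gives the example (Theorem 9), and Section 7 concludes. Two longer proofs are in the appendices.

## 2 Definitions and Notation

Let $\mu$ be a probability measure on $\mathcal X$. Let $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a measurable map into a separable Hilbert space with unit ball $U$. We write $|\cdot|$ for Hilbert norms, and $C,c$ for positive absolute constants.

A *sample* $Z$ is a finite list of $|Z|$ points, and the union of samples is their concatenation. Its Gram matrix is $\mathbf K_Z$. The evaluation operator is
$$S_Z\colon w\mapsto(\langle w,\Phi(z)\rangle)_{z\in Z}.$$
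Let $\mathcal N_Z(\epsilon)$ be the least number of closed $\ell_\infty$ balls of radius $\epsilon$, with arbitrary centres, that cover $S_Z(U)$. Put $\mathcal H_Z=\ln\mathcal N_Z$. This depends only on $\mathbf K_Z$, and it is monotone and subadditive in $Z$. Other bounds on $|w|$ are handled by rescaling $k$.

Throughout, $X'$ consists of $m\ge2$ independent points with law $\mu$. A random sample $X$, possibly of random length, is *dominated* if
$$\mathbf E\,\#\{x\in X: x\in A\}\le m\mu(A)\qquad\text{for all measurable }A.$$
Any $m$ points that each have law $\mu$ form a dominated sample, whatever their dependence.

Let $G$ be a jointly measurable centred Gaussian process with covariance $k$, independent of all samples. Its restriction $G_Z$ has the law of $S_Zg$, where $g$ is a standard Gaussian vector in the span of $\Phi(Z)$. Let $Q_Z$ be the absolutely convex hull of $\Phi(Z)$. For a fixed sample define
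$$\phi_Z(\tau)=-\ln\mathbf P(\|G_Z\|_\infty\le\tau),\qquad \omega_Z(r)=\mathbf E\sup_{y\in Q_Z,\ |y|\le r}\langle g,y\rangle,$$
$$\Gamma_Z(\tau)=\tfrac12\ln\det(\mathrm{Id}+\tau^{-2}\mathbf K_Z)=-\ln\mathbf E\,e^{-|G_Z|^2/2\tau^2}.$$

We use Dudley's entropy integral [10] and the following facts.

**(F1)** For a closed symmetric convex set $A$ and a centred Gaussian vector $V$, we have $\mathbf P(V\in y+A)\le\mathbf P(V\in A)$ (Anderson). For a standard Gaussian vector, $\mathbf P(g\in y+A)\ge e^{-|y|^2/2}\mathbf P(g\in A)$ (Cameron–Martin).

**(F2)** For closed symmetric convex sets, $\mathbf P(V\in A\cap A')\ge\mathbf P(V\in A)\mathbf P(V\in A')$ (Royen [16]). Hence $\phi_Z(\tau)$ is subadditive in $Z$.

**(F3)** Let $J$ be a uniformly random subset of a finite set, and let $\mathcal A$ be a nonempty family of subsets. Then
$$\mathbf E\min_{J_1,J_2\in\mathcal A}|J\setminus(J_1\cup J_2)|\le2\log_2\frac1{\mathbf P(J\in\mathcal A)}.$$
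This follows from Talagrand's inequality for control by two points [18, Theorem 3.1.1] and Jensen's inequality.

**(F4)** There are absolute constants $a_0,b\ge1$ with the following property [3]. If the Euclidean unit ball is covered by $M$ translates of $\delta Q^\circ$, where $Q$ is a symmetric convex body, then $Q$ is covered by $M^b$ Euclidean balls of radius $a_0\delta$. Hence $Q_Z$ is covered by $\mathcal N_Z(\epsilon)^b$ balls of radius $a\epsilon$, where $a=2a_0$.

**(F5)** A law with relative entropy $\kappa$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2\kappa$ (Talagrand [19]). In particular $\mathbf E|\mathbf E[g\mid Y]|^2\le2I(g;Y)$, where $I$ is mutual information.

## 3 Gaussian Methods for Comparing Samples

For general function classes there is no converse to (1). Consider the indicator functions of subsets of a single row of the grid $\mathbb Z_m^2$. This class is translation invariant, and its growth function at scale $1/4$ is $2^m$. Under the uniform distribution, its expected covering number is at most $m(1+1/m)^m\le em$.

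The difficulty is that the functions which force a large cover may depend on the sample. For a kernel machine we can instead study one random function $G$ that is independent of the sample. The expected number of sample points at which $|G|$ exceeds $\tau$ depends only on the marginals. It remains to pass from few exceedances to none, and from $G$ back to covering numbers. The first passage costs a constant factor. The second produces the factor $\lambda^2$.

We close this section with remarks on earlier work. Independent sampling is known to be nearly extremal for monotone submodular functions, but not for general subadditive ones [1, 4]. Lemma 2(2) below is that argument for determinants. The use of (F3) for subadditive functions is also known [17]. The closest geometric result we know compares random polytopes from log-concave distributions with bodies determined by the marginal [5]. We know of no earlier comparison of dependent and independent samples for $\phi$ or $\mathcal H$ that holds for all kernels.

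The link between $\phi$ and $\mathcal H$ is due to Kuelbs and Li [9]; see also [11]. Mourtada [14] characterizes small ball probabilities through local widths and covering numbers. Our auxiliary Lemma 6 is a relative of the geometric lemma of Milman and Szarek [13]. Its proof borrows the idea of conditioning on extra samples to reduce dependence [15].

The example in Section 6 draws on Gao's accumulation of entropy over many scales [7] and on Lifshits's covering argument for trees [12]. It also uses dictatorship tests [8] and the idea behind the induced matchings of [6].

## 4 Small Ball Probabilities of Dependent Samples

**Theorem 1 (Gaussian comparison)** *For every kernel, every dominated sample $X$ and every $\tau>0$,*
$$\mathbf E\,\phi_X(\tau)\le15\,\mathbf E\,\phi_{X'}(\tau)+9 .$$

We fix $\tau$ and write $\phi_Z=\phi_Z(\tau)$ and $\Gamma_Z=\Gamma_Z(\tau)$. The following lemma will take care of a small number of exceptional points.

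**Lemma 2 (Determinants)**

1. *For every sample $Z$ and every $t>0$,*
$$\phi_Z\le\Gamma_Z+0.4|Z|,\qquad \Gamma_Z\le\phi_Z(t)+\frac{|Z|t^2}{2\tau^2}.$$
2. *For every dominated sample $Y$ there is a random subsample $Y'$ of $X'$ such that $|Y'|$ is binomial with mean $\mathbf E|Y|$, and $\mathbf E\Gamma_Y\le2\mathbf E\Gamma_{Y'}$.*

**Proof** Weight the law of $G_Z$ by $e^{-|G_Z|^2/2\tau^2}\le1$ and normalize. The result is a centred Gaussian law with covariance $\mathbf K_Z(\mathrm{Id}+\tau^{-2}\mathbf K_Z)^{-1}\preceq\tau^2\mathrm{Id}$. By (F2) it gives the cube $[-\tau,\tau]^{|Z|}$ probability at least $0.68^{|Z|}$. This proves the first inequality. For the second, restrict the expectation defining $\Gamma_Z$ to the event $\|G_Z\|_\infty\le t$.

For part 2, the increment $\Delta(x\mid Z)=\Gamma_{Z\cup x}-\Gamma_Z$ equals
$$\tfrac12\ln\Big(1+\Big\langle\Phi(x),\Big(\tau^2\mathrm{Id}+\sum_{z\in Z}\Phi(z)\otimes\Phi(z)\Big)^{-1}\Phi(x)\Big\rangle\Big).$$
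It is nonnegative and decreases as $Z$ grows.

Let $\nu(A)$ be the expected number of points of $Y$ in $A$, so that $\nu\le m\mu$. Take $X'$ independent of $Y$. Form $Y'$ by retaining each point $x$ of $X'$ independently with probability $\frac{d\nu}{d(m\mu)}(x)$. Examine the $m$ points in turn. Each one raises the expected value of $\Gamma$ by at least $\frac1m\int\mathbf E\Delta(x\mid Y')\,d\nu(x)$. Therefore
$$\mathbf E\Gamma_Y\le\mathbf E\Gamma_{Y\cup Y'}\le\mathbf E\Gamma_{Y'}+\int\mathbf E\Delta(x\mid Y')\,d\nu(x)\le2\mathbf E\Gamma_{Y'}.\qquad∎$$

**Proposition 3** *Let $\beta=\ln2-\ln\mathbf Ee^{-\phi_{X'}}$. For every dominated $X$ there is a random subsample $Y'$ of $X'$, whose size is binomial with mean at most $6\beta$, such that*
$$\mathbf E\phi_X\le6.4\,\beta+2\,\mathbf E\Gamma_{Y'}.$$

**Proof** Put $V=m\mu\{x:|G(x)|>\tau\}$ and $\Psi=-\ln\mathbf Ee^{-V}$. Then
$$\mathbf Ee^{-\phi_{X'}}=\mathbf E(1-V/m)^m\le e^{-\Psi},$$
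so $\Psi+\ln2\le\beta$.

Let $V_X$ count the points of $X$ at which $|G|>\tau$. Domination gives $\mathbf E_XV_X\le V$. For fixed $X$ define
$$\beta_X=\ln2-\ln\mathbf E_G2^{-V_X}.$$
Let $\pi$ be the law of $G$ weighted by the density $e^{\Psi-V}$. By Jensen's inequality,
$$\mathbf E_G2^{-V_X}\ge e^{-\Psi}\,\mathbf E_\pi e^{V-V_X}\ge\exp\big(-\Psi+\mathbf E_\pi(V-V_X)\big).$$
Since $\pi$ does not depend on $X$, we obtain $\mathbf E\beta_X\le\Psi+\ln2\le\beta$.

Now fix $X$, and let $J$ be a uniformly random subsample. It avoids all exceedances with probability $2^{-V_X}$, so $\mathbf E_Je^{-\phi_J}=2e^{-\beta_X}$. Hence the family $\mathcal A=\{J:\phi_J\le\beta_X\}$ has probability at least $e^{-\beta_X}$.

Apply (F3) to $J$ and to its complement, which is also uniform. We find four members of $\mathcal A$ whose union misses a subsample $Y$ with
$$|Y|\le4\beta_X/\ln2\le6\beta_X.$$
By (F2) and Lemma 2(1),
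$$\phi_X\le4\beta_X+\phi_Y\le6.4\,\beta_X+\Gamma_Y.$$
Choose the four sets by a fixed rule. Then $Y$ is a dominated random sample with $\mathbf E|Y|\le6\beta$, and Lemma 2(2) finishes the proof. ∎

**Proof (Theorem 1)** Jensen's inequality gives $\beta\le\mathbf E\phi_{X'}+\ln2$. Lemma 2(1) with $t=\tau$ gives $\mathbf E\Gamma_{Y'}\le\mathbf E\phi_{X'}+3\beta$. Thus
$$\mathbf E\phi_X\le12.4\,\beta+2\mathbf E\phi_{X'}\le14.4\,\mathbf E\phi_{X'}+8.6.\qquad∎$$

## 5 Covering Numbers of Dependent Samples

### 5.1 From Small Balls to Covering Numbers

Both parts of the next lemma are standard in substance [9, 14].

**Lemma 4** *Let $Z$ be a sample and $\delta,\epsilon,t>0$.*

1. *$\mathcal H_Z(\delta)\le\phi_Z(t)+2t^2/\delta^2$.*
2. *If $t\ge4\omega_Z(\epsilon)$, then $\phi_Z(t)\le\mathcal H_Z(\epsilon)+\ln2$.*

**Proof** We work in the span of $\Phi(Z)$. Take a maximal family of vectors $w_j\in U$ whose images under $S_Z$ are more than $\delta$ apart. Their images form a $\delta$-cover. The sets $(2t/\delta)w_j+\{w:\|S_Zw\|_\infty\le t\}$ are disjoint. By (F1) each has Gaussian measure at least $e^{-2t^2/\delta^2-\phi_Z(t)}$. This proves part 1.

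The support function of $Q_Z\cap\epsilon U$ at $g$ is
$$\min\{\|S_Zw_1\|_\infty+\epsilon|w_2|:\ w_1+w_2=g\}.$$
By Markov's inequality it is at most $t/2$ with probability at least $1/2$. On that event, $S_Zg$ is within $t/2$ of the set $(t/2\epsilon)S_Z(U)$. This set has a $t/2$-cover of size $\mathcal N_Z(\epsilon)$. So some cube of radius $t$ has probability at least $1/(2\mathcal N_Z(\epsilon))$. By (F1), so does the centred cube. ∎

**Proposition 5** *Suppose that*
$$n\ge\max\{1,\ \mathbf E\mathcal H_{X'}(\epsilon)\},\qquad \tau\ge\max\{\epsilon\sqrt n,\ 16\,\mathbf E\omega_{X'}(\epsilon)\}.$$
*Then every dominated $X$ satisfies $\mathbf E\mathcal H_X(\delta)\le Cn+2\tau^2/\delta^2$ for all $\delta>0$.*

**Proof** With probability at least $1/2$, both $\mathcal H_{X'}(\epsilon)\le4n$ and $\omega_{X'}(\epsilon)\le\tau/4$. On this event Lemma 4(2) gives $\phi_{X'}(\tau)\le4n+\ln2$. So $\beta\le7n$ in Proposition 3.

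Let $Y'$ be the subsample provided by that proposition. It satisfies $\omega_{Y'}(\epsilon)\le\epsilon\sqrt{|Y'|}$. If it is nonempty, Lemmas 2(1) and 4(2) with $t=4\epsilon\sqrt{|Y'|}$ give
$$\Gamma_{Y'}(\tau)\le\mathcal H_{X'}(\epsilon)+\ln2+8|Y'|^2/n.$$
Since $|Y'|$ is binomial with mean at most $42n$, the right side has expectation at most $Cn$. Hence $\mathbf E\phi_X(\tau)\le Cn$. Now apply Lemma 4(1). ∎

### 5.2 Bounds for SV Classes

It remains to bound the local width of $Q_{X'}$. Put
$$\lambda(u)=\ln\ln(e^e+u)\ge1.$$

**Lemma 6 (Local width)** *Let $Q$ be the absolutely convex hull of $m\ge2$ vectors. Suppose that $Q$ is covered by at most $e^n$ Euclidean balls of radius $r$, where $n\ge\ln2m$. Then*
$$\mathbf E\sup_{y\in Q,\ |y|\le r}\langle g,y\rangle\le Cr\sqrt n\,\lambda(m/n).$$

The proof is in Appendix A.

**Theorem 7 (Dependent samples)** *Let $k$ be any kernel, let $X$ be dominated, and let $\epsilon>0$.*

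1. *If $n\ge\ln2m+\mathbf E\mathcal H_{X'}(\epsilon)$ and $\lambda=\lambda(m/n)$, then*
$$\mathbf E\mathcal H_X(\epsilon)\le C\lambda^2n\qquad\text{and}\qquad\mathbf E\mathcal H_X(\lambda\epsilon)\le Cn.$$
2. *Suppose $n\ge1$, $0<p<2$, and $\mathbf E\mathcal H_{X'}(\delta)\le n(\epsilon/\delta)^p$ for all $0<\delta\le\epsilon$. Then*
$$\mathbf E\mathcal H_X(\epsilon)\le\frac{Cn}{(2-p)^2}.$$

**Proof** By (F4), Lemma 6 applies to $Q_{X'}$ with radius $a\epsilon$ and with $b(n+\mathcal H_{X'}(\epsilon))$ in place of $n$. By monotonicity and Jensen's inequality, $\mathbf E\omega_{X'}(\epsilon)\le C\lambda\epsilon\sqrt n$. Part 1 follows from Proposition 5 with $\delta=\epsilon$ and with $\delta=\lambda\epsilon$.

For part 2, Dudley's bound, (F4) and Jensen's inequality give
$$\mathbf E\omega_{X'}(\epsilon)\le C\int_0^\epsilon\sqrt{\mathbf E\mathcal H_{X'}(\delta)}\,d\delta\le\frac{2C\epsilon\sqrt n}{2-p}.$$
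Apply Proposition 5 again. ∎

The term $\ln2m$ is harmless for generalization bounds, since the theorem of [2] already multiplies the covering number by $m$.

### 5.3 Translation Invariant Kernels

**Corollary 8 (Converse to (1))** *Assume one of the following.*

- *A compact group acts continuously and transitively on $\mathcal X$, and $k$ and $\mu$ are invariant. Put $R=1$.*
- *$\mathcal X=[0,1]^d$, the kernel $k(x,y)=k_0(x-y)$ is continuous, and $\mu$ has density at least $\rho>0$. Put $R=2^{d+1}/\rho$.*

*Then, with $n=\ln2m+\ln\mathbf E\mathcal N_{X'}(\epsilon)$,*
$$\ln\mathbf E\mathcal N_{X'}(\epsilon)\le\ln\mathcal N^m(\epsilon)\le CR\,\lambda(m/n)^2\,n .$$
*If instead $n$ and $p$ satisfy the hypothesis of Theorem 7(2), then $\ln\mathcal N^m(\epsilon)\le CRn/(2-p)^2$.*

**Proof** Fix a sample $Z$ of size $m$. In the first case, its image under a Haar random group element is dominated and has the same Gram matrix. Apply Theorem 7, noting that $\mathbf E\ln\mathcal N\le\ln\mathbf E\mathcal N$.

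In the second case, divide $Z$ among the $2^d$ subcubes of side $1/2$. Translate the $j$th part, of size $m_j$, into $[0,1/2]^d$. Then add one uniform random vector from $[0,1/2]^d$ to all its points. Each point now has law at most $(2^d/\rho)\mu$.

Assign the points of this part independently and uniformly to $\lceil2^dm_j/(\rho m)\rceil$ groups. Each group is a dominated sample, and there are at most $R$ groups in all. By subadditivity and translation invariance, $\mathcal H_Z$ is at most the sum of their entropies. Take expectations and apply Theorem 7. ∎

The first case includes the periodized kernels of [20, Section 6] on the torus, and dot product kernels on spheres.

## 6 The Iterated Logarithm Is Necessary

Theorem 1 suggests that Theorem 7(1) might hold with an absolute constant in place of $\lambda^2$. It does not.

**Theorem 9 (Lower bound)** *For arbitrarily large values of $\lambda=\lambda(m/n)$ there are a finite set $\mathcal X$ with uniform measure $\mu$, a kernel, a scale $\epsilon$, and a random sample $X$ of $m$ points, each with law $\mu$, such that*
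$$\ln2m+\ln\mathbf E\mathcal N_{X'}(\epsilon)\le n,\qquad\text{while always}\qquad\mathcal H_X(\epsilon)\ge\frac{c\,\lambda^2}{(\ln\lambda)^3}\,n.$$

The input set will consist of $N$ blocks of $m$ points, and each block will have large entropy. However, any one weight vector is hard to describe on only a few blocks, and an independent sample has few points in those. We give the construction here and verify it in Appendix B.

**Parameters.** Let $L$ be a large integer, and put
$$q=2^{20}L^3,\qquad r_l=q^{4l},\qquad u=\prod_{l=1}^L(q2^q)^{r_l},$$
$$N=40960\,qL^4u^q,\qquad D=q^{N-1}.$$
The feature space is $\mathbb R^\Omega$, where $\Omega=\mathbb Z_q^N$, with standard basis $(e_z)$. We call the elements of $\Omega$ *sites*. The set $E_t=\{z:z_t=0\}$ contains $D$ sites. We use weight vectors with $|w|^2\le D$, which amounts to rescaling the kernel, and take $\epsilon=L/8$.

**Tests.** Let $T\subseteq[N]$. A random *$T$-test* is drawn by choosing a uniform pattern in $\mathbb Z_q^T$ and then $q$ independent uniform extensions $z^1,\dots,z^q\in\Omega$ of that pattern. The test has $q$ *options*. Option $s\in\mathbb Z_q$ is the list of sites $z^j+(s,\dots,s)$, $j\le q$.

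For each $t\in T$, one option lies entirely in $E_t$. Each site of that option is uniformly distributed on $E_t$.

**Trees.** There is one tree of depth $L$ for each triple $(\chi,i,h)\in[q]^N\times[q]\times[10]$. Its *type* is $T=\chi^{-1}(i)$. Each node at level $l-1$, for $1\le l\le L$, receives $r_l$ random $T$-tests. All tests are independent.

A child of this node is specified by choosing an option in each test and a sign for each of the resulting $qr_l$ sites. The edge to the child carries the *increment*
$$\frac1{qr_l}\sum\pm e_z,$$
where the sum runs over these signed sites. The increment has $\ell_1$ norm at most 1. Let $y_\nu$ be the sum of the increments from the root to the node $\nu$. Each tree has $u$ leaves.

**Points.** Fix $t\in[N]$. A *$t$-bundle* is specified by $h\in[10]$ and a map $\chi\colon[N]\setminus\{t\}\to[q]$. It consists of the $q$ trees $(\chi_i,i,h)$, where $\chi_i$ extends $\chi$ by $\chi_i(t)=i$. The types of any two of these trees intersect exactly in $\{t\}$. For each $t$ there are $10D$ bundles, and no two share a tree.

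A point of block $t$ consists of a $t$-bundle and one leaf from each of its trees. Its feature vector is the average of the $q$ vectors $y_\nu$ of these leaves. Each block has $m=10Du^q$ points, and $\mathcal X$ is the disjoint union of the $N$ blocks. The sample $X$ is a uniformly chosen block, listed in random order.

## 7 Conclusions

Inequality (1) is the only step in [20] at which the input distribution is discarded. For the kernels and distributions of Corollary 8, undoing it can reduce the complexity term by at most a factor $O(R\lambda^2)$. It can improve a power law bound with exponent below 2 only in its constant. Any larger gain in the covering number bounds must therefore come from a better estimate of the growth function itself.

### 7.1 Using the Results of this Paper

In the setting of Corollary 8, the worst sample never has to be found. It suffices to bound the expected entropy of $m$ independent points, for which probabilistic methods are available. Conversely, a single well arranged sample gives a lower bound on the annealed entropy. For an arbitrary kernel, Theorem 7 transfers entropy bounds from independent data to stationary sequences without a mixing assumption.

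### 7.2 Future Work

Theorems 7 and 9 differ by a factor $(\ln\lambda)^3$. Also, the kernel in Theorem 9 is not designed to be translation invariant. We do not know whether the factor $\lambda^2$ in Corollary 8 can be replaced by a constant.

## A Proof of Lemma 6

Scale so that $r=1$, and work in the span of the $m$ vectors. We write $H$ for Shannon entropy.

A *coupling* is a pair $(g,\xi)$ in which $g$ is standard Gaussian, $\xi$ takes values in the $2m$ signed vectors, and $A=\mathbf E[\xi\mid g]$ lies almost surely in one unit ball. We denote the centre of that ball by $z$. The *value* of the coupling is $\mathbf E\langle g,\xi\rangle$. Its *information* is $I(g;\xi)$, which is at most $\ln2m\le n$. For a finite mixture of couplings, both quantities are averaged.

The width to be bounded is approached by values of couplings. Indeed, let $A$ maximize $\langle g,\cdot\rangle$ over a fine finite net of $Q\cap U$, and draw $\xi$ with mean $A$. We will reduce the information step by step while losing little value.

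**Step 1: Couplings with little information.** Choose vectors from the list successively, each as far as possible from the span of its predecessors. Let the distances be $\delta_1\ge\delta_2\ge\cdots$, and put $j=\lceil n\rceil$. If $\delta_j>0$, the absolutely convex hull of the first $j$ vectors has volume at least $(2\delta_j/j)^j$. Comparing with the cover gives
$$(2\delta_j/j)^j\le e^j(2\pi e/j)^{j/2},$$
so $\delta_j\le8\sqrt n$.

Thus there is an orthogonal projection $P$ of rank at most $n$ with $|\xi-P\xi|\le8\sqrt n$. By (F5), a coupling with information $p$ has value
$$\mathbf E\langle Pg,A-z\rangle+\mathbf E\langle\mathbf E[g\mid\xi],\xi-P\xi\rangle\le\sqrt n+8\sqrt{2np}.$$
A mixture with information at most 1 therefore has value at most $13\sqrt n$.

**Step 2: Removing side information.** Let $g$ be standard Gaussian, let $\xi'$ take values in the signed vectors, and let $\Theta$ take finitely many values. Suppose that $A'=\mathbf E[\xi'\mid g,\Theta]$ lies in a unit ball depending only on $\Theta$. Suppose also that $\mathbf E|A'-z|^2\le4$ for a fixed $z$. We claim that there is a mixture with
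$$\text{information}\le I(g;\xi'\mid\Theta),\qquad \text{value}\ge\mathbf E\langle g,\xi'\rangle-2\sqrt{2I(g;\Theta)}. \tag{2}$$

Apply (F5) for each value of $\Theta$. This gives a standard Gaussian $\tilde g$, independent of $\Theta$, with $\mathbf E|g-\tilde g|^2\le2I(g;\Theta)$. Take $\tilde g$ conditionally independent of $\xi'$ given $(g,\Theta)$.

Conditionally on each value of $\Theta$, the pair $(\tilde g,\xi')$ is a coupling. The information bound in (2) is the data processing inequality. The value lost is $\mathbf E\langle g-\tilde g,A'-z\rangle$, which Cauchy–Schwarz bounds as required.

**Step 3: A first reduction.** Given a coupling with information $p$, let $\xi_1,\xi_2,\dots$ be conditionally independent copies of $\xi$ given $g$. Put
$$p_j=I(g;\xi_{j+1}\mid\xi_{\le j})=H(\xi_{j+1}\mid\xi_{\le j})-H(\xi\mid g).$$
This sequence is nonincreasing, $p_0=p$, and $I(g;\xi_{\le s})=\sum_{j<s}p_j$.

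Let $\ell=\ln(e^e+m/n)$, so that $e\le\ell\le3n$, and let $s=\lceil n/\ell\rceil\le4n/\ell$. The multiset of $\xi_1,\dots,\xi_s$ is sufficient for $g$. Hence
$$sp_s\le I(g;\xi_{\le s})\le s\ln\big(e(1+2m/s)\big)\le3s\ell\le12n.$$
Apply (2) with $\Theta=\xi_{\le s}$ and $\xi'=\xi_{s+1}$, for which $A'=A$. We obtain a mixture with information at most $3\ell$ and lose at most $10\sqrt n$ in value.

**Step 4: Further reductions.** We show that a coupling with information $p>0$ can be replaced by a mixture with information at most $3p/4$, losing at most $10\sqrt n$. Use the notation of Step 3, now with $s=\lceil4n/p\rceil\le5n/p$. Then $I(g;\xi_{\le s})\le5n$. If $p_s\le3p/4$, apply (2) exactly as in Step 3.

Suppose instead that $p_s>3p/4$. Let $\bar\xi$ be the average of $\xi_1,\dots,\xi_s$. Let $B$ be the index of the first covering ball that contains $\bar\xi$. Given $B$, draw $\xi'$ afresh from the conditional law of $\xi_1$. By exchangeability,
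$$sI(B;\xi_1)\le sH(\xi_1)-H(\xi_{\le s})+H(B)\le\sum_{j<s}(p-p_j)+n\le sp/2.$$
Hence $I(g;\xi')\le p/2$.

The mean $c_B=\mathbf E[\xi'\mid B]$ equals $\mathbf E[\bar\xi\mid B]$, so $\mathbf E|\bar\xi-c_B|^2\le1$. By (F5),
$$\mathbf E\langle g,\xi\rangle-\mathbf E\langle g,\xi'\rangle=\mathbf E\langle\mathbf E[g\mid\xi_{\le s}],\bar\xi-c_B\rangle\le\sqrt{10n}.$$
Moreover $A'=\mathbf E[c_B\mid g]\in Q$ satisfies $\mathbf E|A'-A|^2\le1$, and thus $\mathbf E|A'-z|^2\le4$.

Let $\Theta$ be the index of the first covering ball that contains $A'$. It is a function of $g$, so $I(g;\Theta)\le n$ and $I(g;\xi'\mid\Theta)\le p/2$. Applying (2) proves the claim.

Finally, apply Step 3 once. Then apply Step 4 to every component of positive information, $\lceil\log_{4/3}3\ell\rceil$ times in succession. The resulting mixture has information at most 1. By Step 1, the original value was at most $C\sqrt n\ln\ell$. ∎

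## B Proof of Theorem 9

We show that the random tests can be chosen so that every block has large entropy and an independent sample has small entropy.

**Step 1: Every block has large entropy.** Fix $t$. By the Gilbert–Varshamov argument, there are at least $e^{D/8}$ sign vectors supported on $E_t$ that pairwise differ in at least $D/4$ sites. Each has squared norm $D$.

Let $w$ be the difference of two of them. In a tree whose type contains $t$, descend by always choosing the options that lie in $E_t$, with signs matching those of $w$. At each level, the inner product of $w$ with the increment lies in $[0,2]$ and has conditional expectation at least $1/2$.

Do this in all trees of a $t$-bundle. We obtain a point whose inner product with $w$ lies in $[0,2L]$ and has mean at least $L/2$. It therefore exceeds $L/4$ with probability at least $1/7$.

The $10D$ bundles are independent, and there are at most $3^D$ differences $w$. So, except with probability
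$$N3^D(6/7)^{10D}\le Ne^{-0.4D},$$
every block $Z$ satisfies
$$\mathcal H_Z(L/8)\ge D/8. \tag{3}$$

**Step 2: Most trees of a bundle are quiet.** Fix $\Sigma\subseteq\Omega$ with $|\Sigma|\le4096D$. Its density is $\sigma\le4096/q$. For uniform $z\in\Omega$ let
$$v(T)=\operatorname{Var}\big(\mathbf P(z\in\Sigma\mid z_T)\big).$$
In the orthogonal (Hoeffding) decomposition of $1_\Sigma$, the quantity $v(T)$ is the total squared norm of the components indexed by nonempty subsets of $T$. It follows that
$$\sum_tv(\{t\})\le\sigma,\qquad\sum_{i=1}^qv(T_i)\le\sigma+q\,v(\{t\}),$$
where $T_1,\dots,T_q$ are the types in any $t$-bundle.

Call $t$ *special* if $v(\{t\})>q^{-2}$. At most $4096q$ indices are special. Put $\eta=1/(4L)$. Call a tree *quiet* if its type satisfies $q\,v(T)\le\eta^2/8$, and *loud* otherwise. If $t$ is not special, the number of loud trees in a $t$-bundle is at most
$$4097\cdot8/\eta^2\le q/L.$$

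The *score* of a test is the largest fraction of sites in $\Sigma$ among its options. For each option, this fraction has mean $\sigma$ and variance at most $v(T)+\sigma/q$. Since $\sigma\le\eta^2/8$, a test in a quiet tree has expected score at most
$$\sigma+\sqrt{q\,v(T)+\sigma}\le\eta.$$

**Step 3: Few nodes are bad.** Call a node *bad* if it lies in a quiet tree and the average score of its tests exceeds $2\eta$. Leaves are never bad. By Hoeffding's inequality, a node at level $l-1$ is bad with probability at most $e^{-2\eta^2r_l}$. These events are independent.

The forest has $10q^2D$ roots, so level $l-1$ has at most $De^{3qr_{l-1}}$ nodes. Let $b_l$ be the number of bad nodes at that level. Since $\eta^2r_l\ge3qr_{l-1}$,
$$\mathbf Ee^{\eta^2r_lb_l}\le\exp\big(De^{3qr_{l-1}-\eta^2r_l}\big)\le e^D.$$
There are at most $2^{qD}$ sets $\Sigma$. By Markov's inequality and a union bound, except with probability $Le^{-qD}$,
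$$b_l\le\frac{2qD}{\eta^2r_l}\qquad\text{for all }\Sigma\text{ and all }l. \tag{4}$$
Fix tests for which (3) and (4) both hold.

**Step 4: A cover for an arbitrary sample.** Let $|w|^2\le D$ and put $W=L/32$. Round $w/W$ toward zero to write $w=W\bar w+w'$, with $\bar w$ an integer vector. Coordinatewise we have $|w'|\le\min(|w|,W)$. Also $\|\bar w\|_1\le D/W^2$.

Apply Steps 2 and 3 to $\Sigma=\{z:|w'_z|>1/64\}$, which has at most $4096D$ elements. Every increment has inner product at most $W$ with $w'$ in absolute value. For an increment leaving a node that is in a quiet tree and is not bad, the bound improves to
$$1/64+2\eta W=1/32.$$
The inner product of $w'$ with any $y_\nu$ or any feature vector is at most $LW$ in absolute value. After rounding to an integer, it has at most $L^2$ possible values.

Given a sample $Z$, describe $w$ by the following data:

1. the vector $\bar w$;
2. the bad nodes $\nu$, each with the rounded value of $\langle w',y_\nu\rangle$;
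3. the set of special indices, and the rounded value of $\langle w',\Phi(x)\rangle$ at each $x\in Z$ in a special block.

For a leaf $\nu$, estimate $\langle w',y_\nu\rangle$ by the recorded value at its last bad ancestor, or by zero if it has none. In a quiet tree the error is at most $1/2+W+L/32$. In a loud tree it is at most $LW$. At a point whose block is not special, at most a fraction $1/L$ of the trees are loud. The averaged estimate therefore has error at most
$$1/2+2W+L/32\le L/8.$$
Thus the data determine $S_Zw$ to within $\epsilon=L/8$.

**Step 5: Counting descriptions.** The number of integer vectors in dimension $qD$ with $\ell_1$ norm at most $s=\lfloor D/W^2\rfloor$ is at most
$$\binom{2qD+s}{s}\le\exp\big(CDL^{-2}\ln L\big).$$
This bounds the number of choices for item 1.

For $0<\zeta\le1$, a set of size $M$ has at most $e^{\zeta M}\zeta^{-j}$ subsets of size at most $j$. Apply this at level $l-1$, with $M=L^2De^{3qr_{l-1}}$, $\zeta=e^{-4qr_{l-1}}$, and $j$ the bound in (4). The logarithm of the number of choices is at most
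$$L^2De^{-q}+128L^2D/q^2\le2D/L^3.$$
Over all levels, item 2 therefore has at most $e^{2D/L^2}$ choices.

For item 3 take $Z=X'$. There are at most $(N+1)^{4096q}$ possible sets of special indices. For each of them, the expected number of possible value lists is at most
$$\big(1+4096qL^2/N\big)^m\le e^{D/L^2}.$$

Since $D=q^{N-1}$, both $4096q\ln(N+1)$ and $\ln2m$ are at most $D/L^2$. Altogether, for an absolute constant $C_1$,
$$\ln2m+\ln\mathbf E\mathcal N_{X'}(L/8)\le n:=C_1DL^{-2}\ln L.$$
By (3), $\mathcal H_X(L/8)\ge cnL^2/\ln L$.

Finally, $r_L\le\ln u\le2qr_L$ and $m=10Du^q$. So $L\le\lambda(m/n)\le CL\ln L$ for large $L$. Hence $L^2/\ln L\ge c\lambda^2/(\ln\lambda)^3$, which completes the proof. ∎
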